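# The Limits of Constant Adaptive Rounds: Tight Bounds for Maximal Matching and a Hot Key for Truncated Prim

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the matching result of Behnezhad, Dhulipala, Esfandiari, Łącki, Mirrokni and Schudy in the *Adaptive Massively Parallel Computation* (AMPC) model can be improved. Consider graphs with $n$ vertices, $m$ edges and a known degree bound $\Delta$, and machines with space $S\ge\operatorname{polylog} n$. We compute the random greedy maximal matching in $O(1+\log_S\Delta)$ rounds and $O(m+n)$ total space, with high probability. If a query is charged for every value it returns, then any maximal matching algorithm needs $\Omega(1+\log_S\Delta)$ rounds, whatever its total space. This answers the question of these authors about linear query complexity in the case of matching.

The key is an identity. On every graph, the vertex query process for greedy matching, started from all vertices, makes *exactly* $2m$ probes in expectation. The best previous near-linear bound was $O(m\log n)$.

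The truncated Prim searches of the same paper behave in the opposite way. We give a tree on which one vertex is reached by $\Theta(n/\log n)$ searches in expectation. This refutes the paper's lemma on the height of ternary treaps. We give a new proof of the query bound that relied on it.

## 1 Introduction

The AMPC model [2] lets the machines of a massively parallel computation read a distributed hash table adaptively. Behnezhad et al. [1] used this ability to compute a minimum spanning forest (MSF) and a maximal matching in $O(1)$ rounds. Both algorithms start a local search from every vertex, so their cost depends on how many searches reach the same place.

For MSF, the analysis in [1] asserts that each vertex is reached by $O(\log n)$ searches. For matching, it simply pays $n^\epsilon$ for each search, although the experiments in [1] show communication linear in $m$. The paper ends by asking whether a linear number of queries suffices on sparse graphs. Behnezhad [3] later bounded the expected total cost of the matching searches by $O(m\log n)$. This logarithmic factor is still present in recent work [11].

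We show that the matching searches read each adjacency list entry exactly once in expectation, while the MSF searches can concentrate on a single key.

| Maximal matching | Space per machine | Rounds | Total space |
|---|---|---|---|
| [1, Theorem 2(1)] | $n^\delta$ | $O(\log\log n)$ | $\tilde O(m+n)$ |
| [1, Theorem 2(2)] | $n^\delta$ | $O(1)$ | $O(m+n^{1+\epsilon})$ |
| [3] | $n^\delta$ | $O(1)$ | $\tilde O(m)$ |
| **This paper, algorithm** | $S\ge\log^{18}n$ | $O(1+\log_S\Delta)$ | $O(m+n)$ |
| **This paper, lower bound** | $S\ge2$ | $\Omega(1+\log_S\Delta)$ | unlimited |

**Table 1.** Here $\delta,\epsilon>0$ are constants. The lower bound uses the cost convention of Section 2.

### 1.1 Our Contribution

**The query process.** Theorem 1 shows that the expected number of probes from a random vertex equals the average degree $\bar d$. This replaces the bound $O(\bar d\log n)$, the main technical result of [3], by an equality that holds on every graph.

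**Matchings.** Theorem 2 gives an algorithm that is optimal in rounds and in total space simultaneously. For $S=n^\delta$ it uses $O(1)$ rounds and $O(m+n)$ queries on all graphs.

An expectation alone does not bound the load of every machine with high probability. For this we use the per-vertex cache, which appears in [1, Section 5.4] as a practical optimization. After a machine completes a search, the ranks in the unvisited part of the graph are still independent and unconditioned. The identity therefore applies again before each new search. The lower bound follows from the polynomial method.

**Minimum spanning forest.** Theorem 3 shows that ternary treaps can have nearly linear height, contrary to [1, Lemma A.1]. On the same example every machine reads one common key, so caching does not prevent contention. The total of $O(n\log n)$ queries claimed in [1, Lemma 3.4] is nevertheless correct, and we prove it without treaps. We do not settle the question of linear query complexity for connectivity or MSF.

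## 2 Model

There are $P$ machines, each with $O(S)$ words of memory, and the total space is $O(PS)$. In round $i$ a machine adaptively queries a hash table $\mathcal D_{i-1}$ and writes key-value pairs of constant size to $\mathcal D_i$. A query returns the multiset of all values stored under its key.

The *communication* of a machine counts its queries, the values returned to it, and its writes. It must be $O(S)$ in each round, and an execution that exceeds this limit fails.

Machines keep their local memory between rounds. Without this convention, our algorithm pays $O(m+n)$ more communication per round to save and restore it. Its total space and rounds are unchanged, and so is its asymptotic communication when $S=n^\delta$.

The input is a simple graph on $\{1,\dots,n\}$, stored in $\mathcal D_0$ as a list of edges under consecutive keys. A matching is output as one pair per edge in the last table. *With high probability* (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. We write $a\wedge b$ for $\min(a,b)$.

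We use the following standard form of the Chernoff bound.

**Proposition 2.1.** *Suppose $X_i\in[0,K]$ and $\mathbb E[X_i\mid X_1,\dots,X_{i-1}]\le\mu_i$ for constants $\mu_i$. Then $\sum_i X_i\le2\sum_i\mu_i+O(K\log n)$ w.h.p.*

## 3 Matching

Give the edges independent ranks $\rho(e)$ from a common continuous distribution. The *random greedy matching* considers the edges by increasing rank, and accepts an edge if both endpoints are still free. We view ranks as arrival times. Let $\tau(v)$ be the rank of the accepted edge at $v$, or $\infty$ if there is none.

> **Algorithm 1.** $\mathrm{Search}(v,y)$. Bracketed steps belong only to the cached version.
>
> 1. [If $v$ is in the cache, return *matched*.]
> 2. For each edge $vu$ with $\rho(vu)<y$, in increasing order of rank:
>    - *Probe* the edge by calling $\mathrm{Search}(u,\rho(vu))$.
>    - If the answer is *free*, [cache $u$ and $v$ as partners and] return *matched*.
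> 3. Return *free*.

The search from a *root* $v$ is $\mathrm{Search}(v,\infty)$. This is the vertex query process of [1]. As in [3], a probe recurses only at the far endpoint, because the earlier edges at $v$ have already been rejected.

By induction on the number of edges of rank below $y$, the uncached version returns *matched* exactly when $\tau(v)<y$. The call itself probes exactly the edges $e$ at $v$ with $\rho(e)<y$ and $\rho(e)\le\tau(v)$.

**Theorem 1.** *Run the uncached search from every vertex of a simple graph. For every edge $uv$, the expected number of times it is probed from $v$ is exactly $1$. Hence the expected total number of probes is exactly $2m$.*

**Theorem 2.** *Consider graphs of maximum degree at most $\Delta$, where $2\le\Delta<n$ and $\Delta$ is known, in the model of Section 2.*

1. *If $\log^{18}n\le S\le m+n$, then $O((m+n)/S)$ machines can compute the random greedy matching w.h.p. in $O(1+\log_S\Delta)$ rounds. The communication is $O(m+n)$ over all rounds together.*
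2. *For every $S\ge2$ and any number of machines, an algorithm that outputs a maximal matching with probability at least $2/3$ needs $\Omega(1+\log_S\Delta)$ rounds. This holds even for graphs with $m\le n$.*

The constants do not depend on $S$ or $\Delta$. The communication in Part 1 is optimal in the worst case, since the input may itself be a perfect matching.

### 3.1 Theorem 1

A *chain* is a walk $(u_0,\dots,u_k)$ with $k\ge1$ whose edge ranks strictly increase, and in which each $u_i$ with $i\ge1$ is free just before the edge $u_{i-1}u_i$ arrives. There is no condition on $u_0$.

Read backwards, a chain is a recursion stack of the search from $u_k$, at a moment when $u_1$ probes $u_1u_0$. Conversely, every such stack is a chain. So the probes of $uv$ from $v$, over all roots, correspond bijectively to the chains that start with $(u,v)$.

We count chains from an arbitrary *state*, which consists of a set of edges that have not yet arrived and a set of free vertices. The remaining edges arrive in uniformly random order and are processed greedily. Chains use only these edges.

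**Lemma 3.1.** *In any state and for any remaining edge $uv$, the expected number of chains starting with $(u,v)$ is $1$ if $v$ is free, and $0$ otherwise.*

*Proof.* If $v$ is not free, there is no such chain. Otherwise we use induction on the number $M$ of remaining edges. Let $D$ be the number of remaining edges $vw$ with $w\ne u$ and $w$ free. Consider the first edge to arrive.

- **It is $uv$.** Then $(u,v)$ is a chain. Its proper extensions correspond to the chains of the new state that start with $(v,w)$ for some $w$. The arrival changes the status of no vertex other than $u$ and $v$, so by induction there are $D$ extensions in expectation. The conditional expectation is $1+D$.
- **It is one of the $D$ edges $vw$.** Then $v$ is matched, and the conditional expectation is $0$.
- **It is any other edge.** Then $v$ stays free, and by induction the conditional expectation is $1$.

The average is $\big((1+D)+0+(M-1-D)\big)/M=1$. ∎

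Theorem 1 is the case in which all edges remain and all vertices are free.

### 3.2 Theorem 2 (Part 1)

We first analyze one machine, working on a graph $H$ with at most $n$ vertices and maximum degree at most $d$. The machine runs cached searches from a sequence of roots chosen independently of the ranks, and keeps one cache throughout. It skips roots that are already cached. A root that returns *free* is cached as unmatched.

Only the order of the ranks matters. For the analysis we take $\rho(e)=1+dE_e$, where the $E_e$ are independent exponential variables of mean $1$. Thus time starts at $1$, and each edge arrives at rate $1/d$.

A vertex is *visited* once a call on it gets past Step 1. The *history* records the roots, probes, probed ranks and returns so far. The *cost* of a call is the number of calls it makes, directly or recursively, including itself.

**Lemma 3.2.** *The cached search has the following properties.*

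1. *All answers are correct, and each vertex gets past Step 1 at most once. Every visited vertex is on the stack or in the cache, and the partner of a cached vertex is cached.*
2. *Given the history, the ranks of the unprobed edges are independent, with densities at most $1/d$. An unprobed edge keeps its original distribution until one of its endpoints starts Step 2.*

*Proof.* We use induction along the execution. When the call on a visited vertex $u$ ends, $u$ is cached at once: by its own call, by its caller, or as an unmatched root. At that moment every edge at $u$ of rank at most $\tau(u)$ leads to a cached vertex. So if an uncached vertex $v$ later probes $vu$, then $\tau(u)<\rho(vu)$, and Step 1 answers correctly.

Next let $u$ be on the stack, currently probing an edge of rank $x$. Every edge at $u$ of rank below $x$ leads to a cached vertex. Deeper vertices on the stack are uncached and probe only ranks below $x$, so they never call $u$. This proves the first claim.

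For the second claim, the history fixes the ranks of the probed edges. About any other edge it says only that the rank exceeds the points up to which the two endpoints have scanned. These are separate lower bounds on independent exponential variables, so the claim follows from memorylessness. ∎

**Lemma 3.3.** *Condition on any history that ends between two searches. The expected number of probes in the next search, summed over all possible roots, is at most $2|E(H)|$.*

*Proof.* Let $U$ be the subgraph induced by the unvisited vertices. No accepted edge leaves $U$, so the greedy matching of $H$ restricts to that of $U$. By Lemma 3.2, the ranks in $U$ have their original distribution.

Call an edge from $U$ to a cached vertex a *stub*. We only increase the number of probes by running the uncached search in $U$ and answering each probe of a stub with *matched*. By Theorem 1, each edge of $U$ is then probed twice in expectation, over all roots.

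Consider a stub at $a\in U$ with rank $x$. If $\tau(a)<x$, it is never probed. Otherwise it is probed once by the root call on $a$, and once for each chain in $U$ that starts with some $(a,w)$ of rank above $x$.

Let $D(x)$ count the edges $aw$ of $U$ that have rank above $x$ and whose endpoint $w$ is free at time $x$. By Lemma 3.1, given the state at time $x$, the expected number of these chains is $D(x)$. The rank of the stub is independent of the ranks in $U$ and has density at most $1/d$. So the expected number of probes of the stub is at most
$$1+\mathbb E\int_1^{\tau(a)}\frac{D(x)}d\,dx .$$
While $a$ is free, $D(x)/d$ is the rate at which it becomes matched. The expected integral therefore equals $\Pr[\tau(a)<\infty]\le1$, and each stub also contributes at most $2$. ∎

We also need a bound on a single search. We defer its proof to Appendix A.

**Lemma 3.4.** *Given any history that ends between two searches, and any root, the next search has cost $O(d^3\log^4n)$ w.h.p.*

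**Lemma 3.5.** *Suppose that $H$ has $m_H$ edges and no isolated vertices. Give each vertex to the machine independently with probability $1/P$, where $P\ge8$. If the machine searches from its vertices in random order, its total cost is $O(m_H/P+d^3\log^5n)$ w.h.p.*

*Proof.* Let $n_H$ be the number of vertices of $H$, and let $K=O(d^3\log^4n)$ be the bound of Lemma 3.4. Condition on the number $k$ of roots, which w.h.p. is at most $2n_H/P+O(\log n)$. If $k>n_H/2$, then $k=O(\log n)$, and Lemma 3.4 suffices.

Otherwise each root is uniform among at least $n_H/2$ vertices, given the past. Let $X_i$ be the minimum of $K$ and the cost of the $i$-th search. By Lemma 3.3 and $n_H\le2m_H$,
$$\mathbb E[X_i\mid\text{past}]\le1+4m_H/n_H\le6m_H/n_H .$$
Since $m_H/n_H\le d$, Proposition 2.1 gives $\sum_iX_i=O(m_H/P+K\log n)$ w.h.p. By Lemma 3.4, w.h.p. every $X_i$ equals the true cost. ∎

To keep degrees small, we process the ranks in windows, as in [4] and [1]. Ranks are now uniform in $(0,1)$, and $O(\log n)$ bits determine their order w.h.p. Set
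$$P=8\Big\lceil\frac{m+n}S\Big\rceil,\qquad \lambda=S^{1/6},\qquad J=\lceil\log_\lambda\Delta\rceil,\qquad z_0=0,\qquad z_j=1\wedge\frac{\lambda^j}\Delta\quad(j\ge1).$$

> **Algorithm 2.** Maximal matching.
>
> 1. Give each vertex $v$ an independent uniformly random owner $h(v)\in\{1,\dots,P\}$, and write $h$ to the table.
> 2. Divide the edges evenly among the machines. The holder of an edge draws its rank and stores the owners of its endpoints.
> 3. For $j=1,\dots,J$, perform four rounds:
>    - **(a)** Each owner writes those of its vertices that are already matched.
>    - **(b)** Each holder looks up the endpoints of its edges with rank in $(z_{j-1},z_j]$. The edges with two free endpoints form the graph $H_j$. Each such edge $uv$ is written, with its rank, under the keys $h(u)$ and $h(v)$.
>    - **(c)** Each owner reads its key. It writes the adjacency lists of its vertices in $H_j$, sorted by rank, with one key per entry.
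>    - **(d)** Each owner starts an empty cache, searches from its vertices in $H_j$ in random order, and stores their partners.
> 4. Each matched edge is output by the owner of its smaller endpoint.

*Proof of Theorem 2, Part 1.* The greedy matching of $H_j$ consists of exactly the edges that the greedy algorithm accepts in the $j$-th window. So the output is correct. The number of rounds is $O(J)=O(1+\log_S\Delta)$.

*Degrees.* Suppose a vertex is free at time $z$ and has at least $D$ free neighbors. Then throughout $[0,z]$ it was being matched at rate at least $D$. This event therefore has probability at most $e^{-Dz}$. So for $j\ge2$, the graph induced by the vertices free at time $z_{j-1}$ has degree $O(\log n/z_{j-1})$ w.h.p.

Given the past, the edges of this graph fall in the next window independently, each with probability at most $z_j\le\lambda z_{j-1}$. For $j=1$ we use $\Delta z_1\le\lambda$ instead. Thus w.h.p. every $H_j$ has degree at most $d=O(\lambda\log n)$.

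*Searches.* Condition on the earlier windows and on the edge set of $H_j$, and let $m_j$ be its size. The order of its edges is uniform and independent of $h$. A call reads one list entry per probe and at most one more. By Lemma 3.5, w.h.p. each machine uses communication and working memory $O(m_j/P+d^3\log^5n)$ in round (d).

Since $J=O(\log n)$, we have
$$J\,d^3\log^5n=O(\sqrt S\log^9n)=O(S).$$
So the limit per machine holds, and all rounds (d) together cost $O(\sum_jm_j+PS)=O(m+n)$.

*Other steps.* By Proposition 2.1, w.h.p. each machine owns $O(S)$ vertices and receives $O(m_j/P+d\log n)=O(S)$ values in round (c). Each edge takes part in rounds (b) and (c) in one phase only, so these rounds cost $O(m+PJ)$ in total.

Round (a) of phase $j$ writes at most twice the number of edges of rank at most $z_{j-1}$. These thresholds grow geometrically, so the total is $O(m+J\log n)$ w.h.p. Steps 1, 2 and 4 cost $O(m+n)$. ∎

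### 3.3 Theorem 2 (Part 2)

We use the polynomial method of [14, 5]. We work over $\mathbb F_3$, which lets us ignore executions that exceed the communication limit.

**Proposition 3.6** (Smolensky [15]). *A polynomial over $\mathbb F_3$ that agrees with parity on at least $2/3$ of $\{0,1\}^N$ has degree $\Omega(\sqrt N)$.*

*Proof of Theorem 2, Part 2.* Let $N=\Delta\wedge\lfloor\sqrt n\rfloor$. For $x\in\{0,1\}^N$ we define a graph with one input key for each pair $i<j$. If $x_ix_j=1$, the key holds the edge $u_iu_j$. Otherwise it holds an edge between two vertices reserved for this pair. The graph uses at most $N^2\le n$ vertices, has fewer than $n$ edges, and has degree at most $\Delta$.

Its edges form a clique on $|x|$ vertices together with isolated edges. Every maximal matching therefore has size
$$\lfloor|x|/2\rfloor+\sum_{i<j}(1-x_ix_j).\tag{1}$$

Fix the randomness so that the algorithm succeeds on a set $X$ containing at least $2/3$ of all $x$. The *degree* of a function on $X$ is the least degree of a polynomial over $\mathbb F_3$ that agrees with it on $X$. Let $s=O(S)$ be the communication limit. A machine's *transcript* is the list of all its queries and answers.

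We claim that every function of one machine's transcript after $r$ rounds has degree at most $D_r=2(1+s^2)^r$. This is trivial for $r=0$. Suppose it holds for $r$.

Describe the contents of a key $\kappa$ in $\mathcal D_r$ by the indicators "the $a$-th write of machine $\mu$ in round $r$ is $(\kappa,w)$". Each has degree at most $D_r$. For $r=0$ we use the indicators of the input pairs, which have degree $2$.

By Möbius inversion, any function on Boolean vectors with at most $s$ ones is given by a polynomial of degree at most $s$. So for each multiset $A$ there is a polynomial $p_{\kappa,A}(x)$ of degree at most $sD_r$ with the following property. If $x\in X$ and $\kappa$ holds at most $s$ values, then $p_{\kappa,A}(x)$ indicates whether these values form $A$.

Take a transcript that occurs for some input in $X$. It consists of an $r$-round transcript $T$, followed by queries $\kappa_1,\dots,\kappa_\ell$ with answers $A_1,\dots,A_\ell$, where $\ell\le s$. Its indicator on $X$ is
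$$\mathbf 1_T\cdot\prod_{i\le\ell}p_{\kappa_i,A_i}.$$
Indeed, suppose that $T$ occurs on $x\in X$. Up to and including the first answer that differs from $A_i$, the machine really queries the listed keys, so each of them holds at most $s$ values. The product is therefore $0$ if some answer differs, and $1$ otherwise. Its degree is at most $(1+s^2)D_r$, and taking linear combinations proves the claim.

The number of output edges is a sum, over the machines, of functions of their transcripts. By (1), the parity $|x|-2\lfloor|x|/2\rfloor$ has degree at most $D_r$ on $X$, where $r$ is the number of rounds. Proposition 3.6 gives $2(1+s^2)^r=\Omega(\sqrt N)$. Since $N\ge\lfloor\sqrt\Delta\rfloor$ and $r\ge1$, the bound follows. ∎

## 4 Minimum Spanning Forest

The routine TruncatedPrim [1, Algorithm 1] takes a graph of maximum degree $3$ with distinct weights. Each vertex $v$ draws a uniform rank $\pi(v)\in(0,1)$ and goes to one of $\Theta(n^{1-\epsilon})$ machines at random. Prim's algorithm is then run from $v$. It stops after adding $L=\Theta(n^{\epsilon/2})$ vertices, after exhausting the component, or on reaching a vertex of smaller rank.

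The *ternary treap* of a tree has the vertex of smallest rank as its root. Its subtrees are the treaps of the components left by deleting that vertex. Lemma A.1 of [1] states that its height is $O(\log n)$ w.h.p.

However, $u$ is an ancestor of $v$ exactly when $u$ has the smallest rank on the path between them. So the expected depth of $v$ is $\sum_u1/(\operatorname{dist}(u,v)+1)$. This is logarithmic on a path, but it can be far larger on a tree that branches.

**Theorem 3.** *Fix $\epsilon\in(0,1)$, and run TruncatedPrim on an $n$-vertex graph of maximum degree $3$.*

1. *Each vertex is reached by $O(n/\log n)$ searches in expectation. This is attained at the root of a complete binary tree whose weights increase with depth.*
2. *On that tree, with probability $1-O(1/\log n)$, the ternary treap has height $\Omega(n/\log^2n)$ and every machine reads the adjacency list of the root.*
3. *The total length of the searches is $O(n\log n)$ w.h.p. On every connected graph its expectation is $\Omega(n\log n)$.*

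*Proof.* The order $v_1,v_2,\dots$ in which Prim's algorithm adds vertices from $v$ does not depend on $\pi$. Let $T_v$ be the number of vertices that the search adds. Then $\Pr[T_v>k]=1/(k+1)$ whenever $k<L$ and $v_{k+1}$ exists. Summing over $k$ and $v$ gives the lower bound in Part 3.

*Part 1.* Only $O(\sqrt n)$ vertices lie within distance $\frac12\log_2n$ of a given vertex. The search from any other vertex reaches it with probability $O(1/\log n)$.

Now take the binary tree with $\ell=\log_2(n+1)$ levels. Every search moves straight towards the root, because the edge to the next ancestor is always the lightest one available. For large $n$ we have $\ell<L$, so each search reaches the root with probability at least $1/\ell$.

*Part 2.* Call a leaf *clear* if all its proper ancestors have rank above $\ell^{-2}$. A given leaf fails to be clear with probability at most $1/\ell$. By Markov's inequality, at least half the leaves are clear with probability at least $1-2/\ell$.

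The ranks of the leaves are independent of this event. So w.h.p. $\Omega(n/\ell^2)$ clear leaves have rank below $\ell^{-2}$. Each of them is a treap ancestor of the root of the tree, and its search reads the root's adjacency list. Each machine receives $\Omega(n^\epsilon/\ell^2)$ of these leaves in expectation, so w.h.p. every machine receives one.

*Part 3, upper bound.* Color the vertices red or blue independently and uniformly. By symmetry it suffices to bound the sum of $T_v$ over red $v$. Set $\eta(u)=\pi(u)$ for blue $u$, and $\eta(u)=1$ for red $u$.

A red search only gets longer if we let only blue vertices stop it. Given the colors and the blue ranks, these longer searches have independent lengths in $[0,L]$. The mean for $v$ is at most
$$M_v=\sum_k\min\big(1,\eta(v_1),\dots,\eta(v_k)\big),$$
where the sum is over the $k$ with $0\le k<L$ for which $v_{k+1}$ exists.

For $0\le j\le\log_2L$, let $G_j$ count the terms of this sum that lie in $(2^{-j-1},2^{-j}]$. Then $M_v\le1+\sum_j2^{-j}G_j$. Each new vertex has $\eta\le2^{-j-1}$ with probability $p_j=2^{-j-2}$. So, given $G_0,\dots,G_{j-1}$, the variable $G_j$ is dominated by a geometric variable $G$ with parameter $p_j$. For such a variable,
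$$\mathbb E\,e^{p_jG/4}\le\frac{p_j}{p_j-p_j/4}=\frac43 .$$
It follows that $\mathbb E\,e^{M_v/16}=O(L)$ for every $v$.

The variables $M_v$ may be strongly correlated, but convexity still gives
$$\mathbb E\exp\Big(\frac1{16n}\sum_vM_v\Big)\le\frac1n\sum_v\mathbb E\,e^{M_v/16}=O(L).$$
By Markov's inequality, $\sum_vM_v=O(n\log n)$ w.h.p. Proposition 2.1 now bounds the total length of the red searches by $O(n\log n+L\log n)=O(n\log n)$ w.h.p. ∎

The upper bound in Part 3 is the statement of [1, Lemma 3.4], which is the only use of treaps in that paper. So the counterexample does not affect its MSF theorem.

## 5 Related Work

**Local simulation of greedy algorithms.** The recursive query process is due to Nguyen and Onak [12]. Yoshida, Yamamoto and Ito [16] bounded its average cost. For matching, their bound is proportional to the size of the line graph, which can be $\Theta(m\Delta)$. Vertex oracles were studied in [13, 3]. The oracle of [3] makes a subset of the probes counted in Theorem 1, so its average cost is at most $\bar d$.

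Dalirrooyfard, Makarychev and Mitrović [6] gave a short proof of the bound of [16] for maximal independent set (MIS). Lemma 3.1 is close in spirit to their argument: it balances the arrival that extends a path against the arrivals that destroy it.

**The cost from a fixed vertex.** Kapralov et al. [9] showed that a single greedy search can have expected cost $\tilde\Omega(\Delta^2)$. Dalirrooyfard et al. [7] bound the cost from every vertex for greedy MIS on trees. Ghaffari [8] gave a different local MIS algorithm with $\operatorname{poly}(\Delta)\log n$ queries. Running such an algorithm in each window is another route to few rounds, but its guarantee gives neither the greedy matching nor linear total space.

**The AMPC model.** Latypov et al. [10] study connectivity with linear total space. Round lower bounds through polynomial degree were introduced for the non-adaptive model in [14] and extended to AMPC in [5]. Section 3.3 applies their method to maximal matching.

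## 6 Conclusion and Open Problems

For $S\ge\log^{18}n$, maximal matching takes $\Theta(1+\log_S\Delta)$ rounds in the model of Section 2, and linear total space suffices to achieve this. Our lower bound uses maximality in an essential way, so it would be interesting to know whether an approximate matching can be found in fewer rounds. It is also natural to ask whether MSF can be computed in $O(1)$ rounds and near-linear total space, with each key read by only polylogarithmically many machines.

## A Deferred Proofs from Section 3

We use the exponential ranks of Section 3.2. For $1\le t\le y$ define
$$W(t,y)=\sqrt y\,\Big(1+\frac12\int_1^t\sqrt z\,dz\Big).$$
Note that $1\le W(t,y)\le y^2$.

**Lemma A.1.** *Suppose that $\mathrm{Search}(v,y)$ is called with $v$ unvisited and $y<\infty$. Given the history up to this moment, the expected cost of the call is at most $\mathbb E\,W(\tau(v)\wedge y,y)$, and hence at most $y^2$.*

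*Proof.* We use induction on the number of unvisited vertices. Let $U$ be the subgraph induced by the unvisited vertices other than $v$. For a neighbor $u\in U$ of $v$, let $\sigma_u$ be the time at which $u$ is matched by the greedy algorithm on $U$ alone. For a cached neighbor, set $\sigma_u=1$. We ignore neighbors on the stack, since this call never probes them.

Before time $\tau(v)\wedge y$, no vertex of $U$ is matched to a vertex outside $U$. This is because partners of cached vertices are cached, while $v$ and the vertices on the stack are still free. So if $v$ probes $u\in U$ at rank $x$, then $\tau(u)\wedge x=\sigma_u\wedge x$.

Apply the induction hypothesis at the start of each call that $v$ makes on an unvisited vertex. A call on a cached vertex costs $1\le W$. We obtain
$$\mathbb E[\text{cost}]\le1+\mathbb E\sum_{vu\text{ probed by }v}W\big(\sigma_u\wedge\rho(vu),\rho(vu)\big).\tag{2}$$

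To bound the right side, condition on the ranks inside $U$. This fixes all $\sigma_u$. Before time $y$, the vertex $v$ is matched by the first edge $vu$ that arrives before $\sigma_u$. Let $b(z)=|\{u:\sigma_u>z\}|/d$. By Lemma 3.2, for $x\le y$,
$$q(x):=\Pr[\tau(v)\ge x]=\exp\Big(-\int_1^xb(z)\,dz\Big)=\prod_ue^{-(\sigma_u\wedge x-1)/d}.$$

The density of the event that $v$ probes $vu$ at rank $x$ is at most $q(x)/d$. For $u\in U$, it is obtained from the product by replacing the factor of $u$ with $e^{-(x-1)/d}/d$. For a cached $u$, it is $q(x)$ times the density of $\rho(vu)$. Since $v$ has at most $d$ neighbors, the right side of (2) is conditionally at most
$$1+\int_1^y\frac{\sqrt x}2\,q(x)\Big(2+\int_1^x\sqrt z\,b(z)\,dz\Big)dx.\tag{3}$$

Let $\nu$ be the measure with a unit atom at $1$ and density $1/(2\sqrt z)$ above $1$, so that $\nu([1,z])=\sqrt z$. Exchanging the order of integration gives
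$$\int_1^x\sqrt z\,b(z)\,dz=\int_{[1,x]}\ln\frac{q(z)}{q(x)}\,\nu(dz).$$
The inequality $\ln a\le a-1$, applied to $a=zq(z)/(xq(x))$, gives
$$q(x)\ln\frac{q(z)}{q(x)}\le q(x)\Big(\ln\frac xz-1\Big)+\frac{z\,q(z)}x .$$
Put $g(x)=1+\frac12\int_1^x\sqrt z\,q(z)\,dz$. Then
$$\int_{[1,x]}\Big(\ln\frac xz-1\Big)\nu(dz)=\sqrt x-2,\qquad\int_{[1,x]}z\,q(z)\,\nu(dz)=g(x).$$
Hence the integrand in (3) is at most
$$\frac{x\,q(x)}2+\frac{g(x)}{2\sqrt x}=\big(\sqrt x\,g(x)\big)'.$$
Since $g(1)=1$, the expression (3) is at most $\sqrt y\,g(y)$. This is the conditional expectation of $W(\tau(v)\wedge y,y)$. Averaging over the ranks in $U$ completes the induction. ∎

*Proof of Lemma 3.4.* The edges at an unvisited root have conditional ranks that are exponential above known lower bounds. Let $Y=1+Cd\ln n$ for a large constant $C$. The edges from the root to unvisited vertices have their original distribution, so w.h.p. they all have rank below $Y$. In that case, once the scan of the root passes $Y$, it makes at most $d$ further calls, all on cached vertices. It therefore suffices to count the calls made before the scan of the root passes $Y$.

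Consider the start of the search, or a moment just after a probe is issued. Each vertex on the stack has an interval of ranks left to scan. The limit of each call is the current scan position of its caller, so these intervals are disjoint subsets of $[1,Y]$.

Each vertex has at most $d$ unprobed edges, each with density at most $1/d$. So the vertices now on the stack issue at most $Y$ further probes in expectation. By Lemma A.1, each of these starts a call of conditional expected cost at most $Y^2$. The expected number of further calls is thus at most $Y^3$, whatever the history.

By Markov's inequality, each block of $\lceil2Y^3\rceil$ calls is the last one with conditional probability at least $1/2$. So w.h.p. there are $O(\log n)$ blocks, and the cost is $O(Y^3\log n)=O(d^3\log^4n)$. ∎
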